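# How much matroid inequalities say about the optimal Bayesian network structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case strength of the linear relaxation that contains all matroid inequalities, and all other score equivalent facets, of the family-variable polytope is determined. For $n$ variables, zero-one local scores and optimum at most $t\le\log n/\log\log n$, its largest possible value lies between $n^{1-c/t}$ and $2t\,n^{1-1/t}$, where $c$ is an absolute constant. The upper bound needs uniform matroids only. The integrality gap is $n$ up to a polylogarithmic factor, even for the BIC score. In contrast, general matroids are much stronger than uniform ones if each variable has only one candidate parent set.

## 1 INTRODUCTION

This paper concerns the *integer linear programming* (ILP) approach to learning *Bayesian network* (BN) structure. Matroids supply this approach with a huge stock of facet-defining inequalities. We ask how close the linear programming (LP) bound would come to the optimum if all of them were used at once. Below we recall where the inequalities come from, describe the answer, and relate it to work in information theory.

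### 1.1 FACETS IN THE ILP APPROACH

Jaakkola, Sontag, Globerson and Meila (2010) approximated the *family-variable polytope* by cluster inequalities, which Cussens (2011) extended to *k-cluster inequalities*. Further facets were found by Bartlett and Cussens (2013) and by Cussens, Järvisalo, Korhonen and Bartlett (2017).

Cussens, Haws and Studený (2017) identified the *score equivalent* (SE) facets with extreme supermodular functions. They also gave a counter-example showing that these facets do not suffice for exact optimization. Studený (2015) proved that each connected matroid on at least two variables yields an SE facet, the uniform matroids giving the k-cluster inequalities. He suggested that the other matroids might improve the cutting plane method.

The size of the possible improvement seems not to have been studied. For zero-one local scores with optimum $t$, it turns out to depend on the number of candidate parent sets.

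- The k-cluster inequalities always give an LP bound of at most $2t\,n^{1-1/t}$.
- If each variable has one candidate parent set, general matroids lower the exponent to $1-1/\lceil\log(t+1)\rceil$. On random instances of this kind they reduce the gap from order at least $n/\log^2 n$ to a constant.
- With polynomially many candidate parent sets, the LP bound can be $n^{1-c/t}$ even if all SE facets are used. This is the main result.

Thus, in the worst case, uniform matroids are as good as all SE facets together, up to the constant $c$. The construction also yields binary databases on which the LP bound overestimates the attainable BIC gain by a factor of $n/\log^6 n$. A factor above $n$ is impossible.

### 1.2 INDEX CODING

The closest earlier work comes from *index coding*. Blasiak, Kleinberg and Lubetzky (2010) compare a combinatorial lower bound on the broadcast rate with an LP bound based on submodularity. These correspond to our optimum and our LP bound for zero-one scores. The upper bound $2t\,n^{1-1/t}$ is an adaptation of their approximation argument.

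The largest gap between the two bounds that we know of in the literature is about $n^{0.139}$ (Blasiak *et al.*, 2011, Theorem 1.3). It is attained by lexicographic powers of the five-cycle, whose optimum grows polynomially with $n$. Such graph instances have one candidate parent set per variable. We prove that no instance of this kind has a gap within a polylogarithmic factor of $n$.

### 1.3 PAPER STRUCTURE

The notation is fixed in § 2. In § 3 the relaxation is described by means of polymatroids and the upper bound is derived. The main result and its consequence for BIC are proved in § 4. Instances with one candidate parent set are treated in § 5, and § 6 concludes.

## 2 BASIC CONCEPTS

The set of BN variables, also called *nodes*, is denoted by $N$, and $n:=|N|\ge2$. A singleton $\{a\}$ is written as $a$. We put $[q]:=\{1,\dots,q\}$, and $\log$ is the binary logarithm. Matroid terminology follows Oxley (1992).

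### 2.1 THE POLYTOPE AND ITS RELAXATION

A *family* is a pair $(a\,|\,B)$ with $a\in N$ and $\emptyset\ne B\subseteq N\setminus a$. Its set of *non-parents* is $N\setminus(a\cup B)$. An acyclic directed graph over $N$ is encoded by the zero-one vector indicating which families consist of a node and its parent set. The convex hull of these vectors is the family-variable polytope $\mathsf F$.

An *objective* is a real vector $o$ indexed by families. A decomposable score gives the objective in which $o(a\,|\,B)$ is the local score of $a$ with parents $B$ minus its local score with no parents. So $\langle o,\eta\rangle$ measures the gain over the empty graph.

A set function $m$ on $N$ is *standardized* if it vanishes on sets with at most one element. We need three known facts.

1. An objective is SE, that is, constant on Markov equivalence classes, iff $o(a\,|\,B)=m(a\cup B)-m(B)$ for a standardized $m$ (Cussens, Haws, Studený, 2017, Lemma 5).
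2. The facets of $\mathsf F$ with SE objectives are defined by
$$\sum_{(a|B)}[\,m(a\cup B)-m(B)\,]\cdot\eta(a\,|\,B)\le m(N),\tag{1}$$
where $m$ generates an extreme ray of the cone of standardized supermodular functions (*ibid.*, Theorems 1 and 2).
3. If $r$ is the rank function of a connected matroid on $C\subseteq N$, $|C|\ge2$, then $m(S)=|S\cap C|-r(S\cap C)$ is such a generator (Studený, 2015, Lemma 1). In this case (1) is called a *matroid inequality*. The uniform matroid of rank $k$ gives the k-cluster inequality.

The *SE relaxation* $\mathsf P\supseteq\mathsf F$ consists of all $\eta\ge0$ that satisfy every inequality (1) and the *convexity constraints* $\sum_B\eta(a\,|\,B)\le1$, $a\in N$. Put
$$\mathrm{opt}(o):=\max_{\eta\in\mathsf F}\langle o,\eta\rangle,\qquad \mathrm{lp}(o):=\max_{\eta\in\mathsf P}\langle o,\eta\rangle .$$
A graph with only one non-empty parent set is acyclic. Hence the convexity constraints alone imply
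$$\mathrm{lp}(o)\le n\cdot\mathrm{opt}(o).\tag{2}$$

### 2.2 ZERO-ONE OBJECTIVES

Given a zero-one objective $o$, a family is *rewarded* if $o(a\,|\,B)=1$. A node is *active* if it has a rewarded family. A *ladder* is a sequence $a_1,\dots,a_t$ of distinct nodes in which each $a_i$ has a rewarded family whose non-parents include $a_1,\dots,a_{i-1}$.

The value $\mathrm{opt}(o)$ is the largest length of a ladder. Indeed, the nodes with rewarded parent sets in an acyclic graph form a ladder when children are listed before their parents. Conversely, the families witnessing a ladder define an acyclic graph when all other nodes are left without parents.

## 3 POLYMATROIDS

A *polymatroid* is a non-decreasing submodular function $g$ on subsets of $N$ with $g(\emptyset)=0$. One given on $U\subseteq N$ is extended by $g(S):=g(S\cap U)$. We write $g(A\,|\,T):=g(A\cup T)-g(T)$. This quantity is non-increasing in $T$, and for any sets $A,X,T$
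$$g(A\,|\,T)\le g(A\cup X\,|\,T)=g(A\,|\,X\cup T)+g(X\,|\,T).\tag{3}$$

### 3.1 A DESCRIPTION OF THE RELAXATION

**LEMMA 1** *A vector $\eta\ge0$ belongs to $\mathsf P$ iff every polymatroid $g$ satisfies*
$$\sum_{(a|B)}g\big(a\,\big|\,N\setminus(a\cup B)\big)\cdot\eta(a\,|\,B)\le g(N).\tag{4}$$

**Proof:** For $g_a(S):=|S\cap a|$, (4) is the convexity constraint for $a$. Any polymatroid $g$ is the sum of $\sum_a g(a\,|\,N\setminus a)\,g_a$ and a polymatroid $g'$ with $g'(a\,|\,N\setminus a)=0$ for all $a$. The formula $m(S)=g'(N)-g'(N\setminus S)$ is a linear bijection between such polymatroids and standardized supermodular functions, and it turns (4) into (1). Finally, (1) holds for all such $m$ iff it holds for the extreme ones. □

If $g$ is the rank function of a connected matroid on at least two nodes, (4) is the matroid inequality of its dual. For an arbitrary matroid, (4) is therefore a sum of matroid inequalities and convexity constraints, taken over its components. For a direct sum of uniform matroids, the matroid inequalities involved are k-cluster inequalities.

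Lemma 1 also shows that adding new nodes and extending a zero-one objective by zeros does not decrease $\mathrm{lp}$. It leaves $\mathrm{opt}$ unchanged.

**Example 1** Let $N=[5]$ and reward, for each $i$, the family whose non-parents are $i-1$ and $i+1$ modulo 5. Ladders are cliques of a five-cycle, so $\mathrm{opt}=2$. For any polymatroid,
$$\begin{aligned}2g(N)&\ge g(1\,|\,25)+g(3\,|\,24)+g(25)+g(24)\\&\ge g(1\,|\,25)+g(3\,|\,24)+g(2)+g(4)+g(5\,|\,4).\end{aligned}$$
Hence the vector with value $1/2$ on the five rewarded families lies in $\mathsf P$, and $\mathrm{lp}\ge5/2$. This is the basic example of Blasiak *et al.* (2010).

### 3.2 WHAT UNIFORM MATROIDS GUARANTEE

A polymatroid $g$ *covers* $U\subseteq N$ if the coefficient in (4) is at least 1 for each rewarded family $(a\,|\,B)$ with $a\in U$. A sum of covers of several sets covers their union. If $g$ covers all active nodes, then (4) and $\eta\ge0$ give $\langle o,\eta\rangle\le g(N)$.

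**LEMMA 2** *Let $o$ be a zero-one objective with $\mathrm{opt}(o)\le t$, where $t\ge1$. The k-cluster inequalities, the convexity constraints and $\eta\ge0$ imply $\langle o,\eta\rangle\le2t\,n^{1-1/t}$.*

**Proof:** Let $U$ be a non-empty set of active nodes containing no ladder longer than $t$. We show by induction on $t$ that $U$ is covered by a direct sum of uniform matroids on $U$ of total rank at most $2t\,|U|^{1-1/t}$.

For $t=1$, no rewarded family of a node in $U$ has a non-parent in $U$. So the uniform matroid of rank 1 is a cover.

For $t>1$, put $s:=|U|^{1-1/t}$ and $R:=U$. As long as some $a\in R$ has a rewarded family with at least $s$ non-parents in $R$, remove these non-parents from $R$ as a new piece $U_i$. A ladder in $U_i$ can be extended by $a$, so its length is at most $t-1$. By induction, the pieces have covers of total rank at most
$$2(t-1)\sum_i|U_i|^{1-1/(t-1)}\le2(t-1)\,|U|\,s^{-1/(t-1)}=2(t-1)s .$$
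The final set $R$ is covered by $S\mapsto\min\{|S\cap R|,\lceil s\rceil\}$, whose rank is at most $2s$. □

## 4 MAIN RESULT

The construction starts from many sets of nodes, each ordered lexicographically. If each node were allowed its predecessors as non-parents, the chain rule would give (4), but each set would be a long ladder. We therefore replace the predecessors by nodes taken from other sets. This costs little in (4), and it destroys the long ladders.

Some ingredients are borrowed from extremal combinatorics. Squared distances are used as in Behrend (1946) and in the induced matchings of Fischer *et al.* (2002). Triangle-free graphs on incident pairs occur in Codenotti, Pudlák and Resta (2000). Random sampling of an algebraic structure is a known tool in Ramsey theory (Mubayi, Verstraëte, 2024).

### 4.1 FLAGS

Fix integers $q,j\ge2$ and let $N:=[q]^j$, so that nodes are words of length $j$. Write $a_{<\ell}$ for the prefix $a_1\dots a_{\ell-1}$ of a word $a$. Choose a prime $p$ with $jq^2<p\le2jq^2$. For a word $u$ of length less than $j$, define $d_u:N\to\mathbb F_p$ by
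$$d_u(y):=\sum_{i\le|u|}(y_i-u_i)^2 .$$
As an integer this sum is less than $p$. Therefore $d_u(y)=0$ iff $y$ starts with $u$.

To the pairs $(\ell,c)\in[j]\times[q]$ assign distinct vectors $e(\ell,c)\in\mathbb F_p^3$ of the form $(1,\tau,\tau^2)$, called *directions*. Any three distinct directions are linearly independent.

Let $\mathcal H$ be the additive group of maps $N\to\mathbb F_p^3$ whose components are linear combinations of the functions $1$, $y_i$ and $y_i^2$, $i\in[j]$. It contains $d_u\cdot e$ for every $u$ and every direction $e$, and $p^6\le|\mathcal H|\le p^{6j+3}$.

A *flag* is a pair $(f,a)\in\mathcal H\times N$ with $f(a)=0$, and $a$ is its *node*. Since $\mathcal H$ contains the constant maps, the number of flags is
$$\Phi=q^j\,|\mathcal H|/p^3\le p^{13j/2}.\tag{5}$$

For two flags we write $(h,b)\to(f,a)$ if there is $\ell\in[j]$ such that, with $e:=e(\ell,a_\ell)$,
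$$b_{<\ell}\ne a_{<\ell},\qquad b_\ell<a_\ell,\qquad h+d_{b_{<\ell}}\cdot e=f+d_{a_{<\ell}}\cdot e .\tag{6}$$
We call $e$ the direction of this arrow.

**LEMMA 3**

*(i) Given a flag $v$ and a node $b$, at most one flag $x$ with node $b$ satisfies $x\to v$.*

*(ii) If $x\to v$ and $x\to v'$, then no flag $x'$ with the same node as $v$ satisfies $x'\to v'$.*

**Proof:** By (6), all values of $h-f$ are multiples of $e$. Evaluating (6) at $a$ and at $b$ shows that $h(a)$ and $f(b)$ are *non-zero* multiples of $e$.

For (i), let $v=(f,a)$. The vector $f(b)$ determines $e$, hence $\ell$. Then (6) determines $h$.

For (ii), let $x=(h,b)$, $v=(f,a)$, $v'=(f',a')$, and suppose that $x'=(h',a)\to v'$. Denote the directions of the arrows $x\to v$, $x\to v'$ and $x'\to v'$ by $e$, $e'$ and $e''$. Then

- $h(a)$ is a non-zero multiple of $e$,
- $f'(a)$ is a non-zero multiple of $e''$,
- $h(a)-f'(a)$ is a multiple of $e'$.

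Any three distinct directions are independent, so this forces $e=e''$. However, $e=e(\ell,a_\ell)$ for some $\ell$, while $e''=e(\ell'',a'_{\ell''})$ for some $\ell''$ with $a_{\ell''}<a'_{\ell''}$. These directions are distinct, a contradiction. □

Any set $\Omega$ of flags defines a zero-one objective $o_\Omega$ as follows. For $v=(f,a)\in\Omega$ put
$$T(v):=\{\,b\in N:\ (h,b)\to v\ \text{ for some }(h,b)\in\Omega\,\},$$
and reward the family of $a$ with the set of non-parents $T(v)$. We call it the *family of $v$*. It is well defined because, by (6), none of the $q\ge2$ words starting with $a_{<j}$ lies in $T(v)$. No other family is rewarded.

### 4.2 THE LP BOUND IS LARGE

**LEMMA 4** *Every set $\Omega$ of flags satisfies $\mathrm{lp}(o_\Omega)\ge|\Omega|/(jq\,|\mathcal H|)$.*

**Proof:** We show that every polymatroid $g$ satisfies
$$\sum_{v=(f,a)\in\Omega}g(a\,|\,T(v))\le jq\,|\mathcal H|\cdot g(N).\tag{7}$$
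This suffices: let each $v\in\Omega$ contribute $1/(jq|\mathcal H|)$ to the component of $\eta$ indexed by its family. Then $\eta\in\mathsf P$ by Lemma 1, and $\langle o_\Omega,\eta\rangle$ has the required value.

For $f\in\mathcal H$ and a word $w$ of length at most $j$, let $A(f,w)$ be the set of nodes $b$ that start with $w$ and satisfy $(f,b)\in\Omega$. For a word $u$ of length $\ell-1<j$ and $c\in[q]$, put
$$X(f,uc):=\bigcup_{c'<c}A(f,uc').$$

Fix $(\ell,c)$ and divide the pairs $(f,u)\in\mathcal H\times[q]^{\ell-1}$ into classes according to the value of $f+d_u\cdot e(\ell,c)$. There are $|\mathcal H|$ classes, and each contains exactly one pair for every $u$. Let $Y(f,uc)$ be the union of the sets $X(h,u'c)$ over all *other* pairs $(h,u')$ in the class of $(f,u)$.

Any sets $X_1,\dots,X_s$ satisfy
$$\sum_i g\Big(X_i\,\Big|\bigcup_{i'\ne i}X_{i'}\Big)\le\sum_i g\Big(X_i\,\Big|\bigcup_{i'<i}X_{i'}\Big)\le g(N).$$
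Apply this to each class. The sets $X(f,uc)$ are empty for $c=1$, so summation over $(\ell,c)$ gives
$$\sum_{f\in\mathcal H}\ \sum_{1\le|w|\le j}g\big(X(f,w)\,|\,Y(f,w)\big)\le j(q-1)\,|\mathcal H|\cdot g(N).\tag{8}$$

Now fix $f$ and omit it from the notation. Let $Z(w)$ be the union of the sets $Y(w')$ over all non-empty prefixes $w'$ of $w$, including $w$ itself. We have $Z(uc)=Z(u)\cup Y(uc)$, so (3) implies
$$g\big(A(uc)\,|\,Z(uc)\big)\le g\big(A(uc)\,|\,X(uc)\cup Z(u)\big)+g\big(X(uc)\,|\,Y(uc)\big).$$
When these inequalities are summed over $c$, the first terms on the right telescope to $g(A(u)\,|\,Z(u))$. Repeating this from the words of length $j$ down to the empty word, we obtain
$$\sum_{a\in N}g\big(A(a)\,|\,Z(a)\big)\le g(N)+\sum_{1\le|w|\le j}g\big(X(w)\,|\,Y(w)\big).\tag{9}$$
If $(f,a)\notin\Omega$ then $A(a)=\emptyset$. If $v=(f,a)\in\Omega$ then $A(a)=\{a\}$, and $Z(a)=T(v)$ by (6). Summing (9) over $f$ and using (8) proves (7), because $1+j(q-1)\le jq$. □

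### 4.3 THE OPTIMUM IS SMALL

**LEMMA 5** *There is a set $\Omega$ of flags with $|\Omega|\ge\Phi/(2q)$ and $\mathrm{opt}(o_\Omega)\le2\log_q\Phi+2$.*

**Proof:** Put each flag into $\Omega$ independently with probability $1/q$. By Chebyshev's inequality, $|\Omega|<\Phi/(2q)$ has probability at most $4q/\Phi\le1/2$.

Let $s:=\lceil2\log_q\Phi\rceil+2$. A ladder of length $s$ yields flags $v_1,\dots,v_s$ with distinct nodes $a_1,\dots,a_s$. It also yields, for all $i<k$, a flag $x_{ik}\in\Omega$ with node $a_i$ such that $x_{ik}\to v_k$. By Lemma 3(i), the sequence $v_1,\dots,v_s$ determines the flags $x_{ik}$, independently of $\Omega$.

These $\binom s2$ flags are distinct. Those with different first indices have different nodes. If $x_{ik}=x_{ik'}$ with $k<k'$, then this flag has arrows to both $v_k$ and $v_{k'}$. Since $x_{kk'}$ has the same node as $v_k$ and $x_{kk'}\to v_{k'}$, this contradicts Lemma 3(ii).

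Consequently, a ladder of length $s$ exists with probability at most
$$\Phi^s\,q^{-s(s-1)/2}\le q^{-s/2}\le1/4 .$$
Some $\Omega$ therefore has both properties. □

Lemmas 4 and 5, together with (5) and $p\le2jq^2$, give a zero-one objective $o$ on $q^j$ nodes with at most $(2jq^2)^{13j/2}$ rewarded families and
$$\mathrm{opt}(o)\le14\,j\log_q(2jq^2),\qquad\mathrm{lp}(o)\ge\frac{q^j}{16\,j^4q^8}.\tag{10}$$

**THEOREM 1** *Let $L(n,t)$ be the largest value of $\mathrm{lp}(o)$ over zero-one objectives $o$ on $n$ nodes with $\mathrm{opt}(o)\le t$.*

*(a) There is an absolute constant $c$ such that, for all integers $n\ge4$ and $1\le t\le\log n/\log\log n$,*
$$n^{1-c/t}\le L(n,t)\le2t\,n^{1-1/t}.$$
*The lower bound is attained with at most $n^{26}$ rewarded families.*

*(b) There are zero-one objectives on $n$ nodes with $\mathrm{opt}(o)=O(\log n\cdot\log\log n)$ and $\mathrm{lp}(o)\ge2^{-13}\,n/\log^4n$.*

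**Proof:** The upper bound in (a) is Lemma 2. For the lower bound take $c=2016$. If $t\le c$, a single rewarded family suffices. Otherwise put $j:=\lfloor t/56\rfloor\ge t/112$ and $q:=\lfloor n^{1/j}\rfloor$.

The bound on $t$ implies $q\ge j$. Hence $2jq^2\le q^4$ and $n\le(q+1)^j\le3q^j$. Add $n-q^j$ nodes to the instance in (10). Then $\mathrm{opt}(o)\le56j\le t$, at most $q^{26j}\le n^{26}$ families are rewarded, and
$$\mathrm{lp}(o)\ge\frac n{48\,q^{12}}\ge\frac n{q^{18}}\ge n^{1-18/j}\ge n^{1-c/t}.$$

For (b), use (10) with $q=2$ and $j=\lfloor\log n\rfloor$. □

### 4.4 THE BIC SCORE

Zero-one objectives need not be score equivalent, and one might hope that SE facets perform better on scores computed from data. In the worst case they do not. We use Schwarz's (1978) BIC: the maximized log-likelihood minus $\frac12\ln\nu$ times the number of free parameters, where $\nu$ is the length of the database.

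**COROLLARY 1** *For every sufficiently large $n$, there is a database on $n$ binary variables whose BIC objective $o$ satisfies*
$$\mathrm{lp}(o)\ge\frac n{\log^6n}\cdot\mathrm{opt}(o)>0 .$$

**Proof:** We first obtain an SE objective. Take $o_0$ from Theorem 1(b) on a set $N_0\subseteq N$ of $\lfloor n/2\rfloor$ nodes. Assign to the nodes $a\in N_0$ distinct *tags* $a^*\in N\setminus N_0$. For each rewarded $(a\,|\,B)$ put
$$\chi(a\cup B\cup a^*):=1,\qquad\chi(B\cup a^*):=-1,$$
and let $\chi$ vanish elsewhere. These assignments are consistent, since the tag identifies $a$. Define a standardized function by $m(\emptyset):=0$ and $m(S):=1-|S|+\chi(S)$ for $S\neq\emptyset$. Its SE objective is
$$o_1(b\,|\,D)=-1+\chi(b\cup D)-\chi(D).$$
This is positive only if $\chi(b\cup D)=1$ and $\chi(D)=-1$. That happens exactly for the families $(a\,|\,B\cup a^*)$ with $(a\,|\,B)$ rewarded, and the value is then 1. Hence $1\le\mathrm{opt}(o_1)\le\mathrm{opt}(o_0)$.

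Take a vector attaining $\mathrm{lp}(o_0)$. Move the weight of each rewarded $(a\,|\,B)$ to $(a\,|\,B\cup a^*)$ and drop all other weights. The sets of non-parents only grow, so (4) remains true. Thus $\mathrm{lp}(o_1)\ge\mathrm{lp}(o_0)$, and $\mathrm{lp}(o_1)/\mathrm{opt}(o_1)>n/\log^6n$ for large $n$.

Next we approximate $o_1$ by BIC, keeping $n$ fixed. By Möbius inversion, $m(S)=\sum_{K\subseteq S}z(K)$, where $z(K)=0$ for $|K|\le1$. Therefore
$$o_1(a\,|\,B)=\sum_{\emptyset\ne K\subseteq B}z(a\cup K).$$
Choose $\gamma>0$ with $\gamma|z(K)|\le1$ for all $K$. For large $\nu$, the formula
$$2^{-n}\Big(1+\sum_{|K|\ge2}\mu_K\prod_{i\in K}x_i\Big),\qquad\mu_K:=\sqrt{(1+\gamma z(K))\frac{\ln\nu}\nu},$$
defines a probability distribution on $\{-1,1\}^N$. Round it to the empirical distribution of a database of length $\nu$. This changes the mean of each product $\prod_{i\in K}x_i$ by $O(1/\nu)$.

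The products are orthonormal under the uniform distribution, and $(1+\xi)\ln(1+\xi)=\xi+\xi^2/2+O(|\xi|^3)$. So the empirical entropy of the variables in $S$ is
$$|S|\ln2-\tfrac12\sum_{K\subseteq S,\,|K|\ge2}\mu_K^2+o(1/\nu).$$
With $I$ denoting empirical mutual information, the BIC objective at $(a\,|\,B)$ equals
$$\nu\,I(a;B)-\frac{\ln\nu}2\,(2^{|B|}-1)=\frac12\sum_{\emptyset\ne K\subseteq B}(\nu\mu_{a\cup K}^2-\ln\nu)+o(1).$$
After division by $\frac\gamma2\ln\nu$, this converges to $o_1(a\,|\,B)$. Both $\mathrm{lp}$ and $\mathrm{opt}$ are continuous and positively homogeneous, so any sufficiently large $\nu$ works. □

## 5 ONE CANDIDATE PARENT SET

Call a zero-one objective *simple* if each active node $a$ has exactly one rewarded family, and denote its set of non-parents by $T_a$. We show that general matroids do much better than Lemma 2 on such objectives.

An *$s$-biclique* is a pair $(Z,W)$ of $s$-element sets of active nodes with $Z\subseteq T_a$ for all $a\in W$. The matroid in the next lemma adapts the idea of Balcan and Harvey (2011) of lowering the ranks of prescribed sets with small overlaps.

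**LEMMA 6** *If a set $U$ of active nodes contains no $s$-biclique, then it is covered by a matroid on $U$ of rank at most $3s$.*

**Proof:** For $S,W\subseteq U$ put $T_W:=U\cap\bigcap_{a\in W}T_a$ and
$$\varphi(S,W):=3s-|W|+|S\setminus T_W|,\qquad g(S):=\min\Big\{|S|,\ \min_{|W|<s}\varphi(S,W)\Big\}.$$
If $s\le|W|\le2s$ then $|T_W|<s$, whence $\varphi(S,W)>|S|$. So $g(S)\le\varphi(S,W)$ holds whenever $|W|\le2s$. Counting each node separately gives
$$\begin{aligned}\varphi(S,W)+\varphi(S',W')&\ge\varphi(S\cap S',W\cup W')+\varphi(S\cup S',W\cap W'),\\|S|+\varphi(S',W')&\ge|S\cap S'|+\varphi(S\cup S',W').\end{aligned}$$
Together with the modularity of $|S|$, these show that $g$ is submodular. It is also integer-valued and non-decreasing, with $0\le g(S)\le\min\{|S|,3s\}$. Thus it is the rank function of a matroid of rank at most $3s$.

Let $a\in U$ and $S:=U\cap T_a$. We need $g(S)\le g(S\cup a)-1$. This is clear if $g(S\cup a)=|S|+1$. Otherwise $g(S\cup a)=\varphi(S\cup a,W)$ for some $W$ with $|W|<s$. If $a\in W$, then $a\notin T_W$ and $\varphi(S,W)=\varphi(S\cup a,W)-1$. If $a\notin W$, then $\varphi(S,W\cup a)=\varphi(S,W)-1\le\varphi(S\cup a,W)-1$. □

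**THEOREM 2** *Let $o$ be a simple objective with $\mathrm{opt}(o)<2^j$, where $j\ge1$ is an integer. The matroid inequalities, the convexity constraints and $\eta\ge0$ imply $\langle o,\eta\rangle\le6j\,n^{1-1/j}$.*

**Proof:** Let $U$ be a non-empty set of active nodes with no ladder of length $2^j$. We show by induction on $j$ that $U$ is covered by a matroid on $U$ of rank at most $6j\,|U|^{1-1/j}$. The case $j=1$ is as in Lemma 2.

For $j>1$, put $s:=\lceil|U|^{1-1/j}\rceil$. Let $(Z,W)$ be an $s$-biclique in $U$. Since $o$ is simple, a ladder in $Z$ followed by a ladder in $W$ is again a ladder. Hence one of $Z,W$ has no ladder of length $2^{j-1}$. Remove this set, and repeat while an $s$-biclique remains.

By induction, the removed sets have covers of total rank at most
$$\frac{|U|}s\cdot6(j-1)\,s^{1-1/(j-1)}\le6(j-1)\,|U|^{1-1/j}.$$
Lemma 6 covers the rest with rank at most $3s\le6|U|^{1-1/j}$. Take the direct sum. □

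Choose $j$ with $2^{j-1}\le\mathrm{opt}(o)<2^j$. Since $j+(\log n)/j\ge2\sqrt{\log n}$, every non-zero simple objective satisfies
$$\mathrm{lp}(o)/\mathrm{opt}(o)\le12\,(1+\log n)\,n\,2^{-2\sqrt{\log n}}.$$
Theorem 1 therefore cannot be proved with simple objectives. The next example shows that this improvement cannot be had from uniform matroids.

**Example 2** Define a simple objective by putting each $b\ne a$ into $T_a$ independently with probability $1/2$. The following hold with probability tending to 1.

- There is a ladder of length $\lfloor\frac12\log n\rfloor$. To find it, split $N$ into that many nearly equal parts and choose one node from each in turn. Every candidate extends the ladder with probability at least $n^{-1/2}$.
- There is no $s$-biclique for $s=\lceil2\log n\rceil+1$, because $n^{2s}2^{-s^2}\to0$.
- Every set $A$ with $|A|\ge12\log n$ contains at least $|A|(|A|-1)/4$ pairs $(a,b)$ with $b\in T_a$. This follows from Hoeffding's inequality and a union bound.

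By Lemma 6, a single matroid gives the bound $\langle o,\eta\rangle\le6\log n+6$, which is within a constant factor of the optimum.

Now consider (4) for a uniform matroid of rank $r\ge1$ on a set $C$. The rewarded families with non-zero coefficients belong to the nodes in $A:=\{a\in C:|T_a\cap C|<r\}$. The third property implies $|A|\le12\,r\log n$. So the vector with value $1/(12\log n)$ on every rewarded family satisfies all k-cluster inequalities. Their LP bound is at least $n/(12\log n)$, and their gap is of order at least $n/\log^2n$.

## 6 CONCLUSIONS

General matroids can be far stronger than uniform ones, as Theorem 2 and Example 2 show. With polynomially many candidate parent sets this advantage is lost in the worst case. By Theorem 1, all SE facets together can improve the exponent guaranteed by the k-cluster inequalities only from $1-1/t$ to $1-c/t$. By Corollary 1 and (2), their worst-case gap for BIC lies between $n/\log^6n$ and $n$. These limits apply to any separation algorithm for matroid inequalities, because the fractional vectors constructed here violate none of them.

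Theorem 1 also applies to index coding. Read a rewarded family $(a\,|\,B)$ as a receiver who knows the messages in $B$ and wants message $a$. For independent messages of unit entropy, let $g(S)$ be the entropy of the broadcast given the messages outside $S$. This polymatroid covers all active nodes, so the broadcast rate is at least $\mathrm{lp}(o)$. It can thus be $n^{1-c/t}$ when the combinatorial lower bound is at most $t$.

The results concern the worst case. The parent sets used are large and the databases in Corollary 1 are very long, so nothing is implied about typical running times.

We have not determined the exact exponent of $L(n,t)$ for fixed $t$, nor the exact power of $\log n$ in the gap. We also do not know whether a zero-one objective with polylogarithmic optimum can have an LP bound linear in $n$.
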